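\documentclass[a4paper, 12pt, reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}

\newcommand\E{{\mathbb E}}
\renewcommand\Pr{{\mathbb P}}
\newcommand\norm[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{{\mathrm{e}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[Sharp limits of the Rademacher comparison]{Sharp limits of the
Rademacher comparison for vector-valued martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M$ be a martingale that starts at zero and has differences bounded in norm
by constants $a_i$, and let $S_n$ be the Rademacher sum with weights $a_i$.
Ju\v{s}kevi\v{c}ius and \v{S}ileikis proved that
$\E f(\norm{M_n})\le\E f(S_n)$ in Euclidean spaces when $f$ is even and convex
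with a convex second derivative. We show that, in dimension at least two and for
nonconstant even $f$, both the condition on $f$ and the condition on the norm
are necessary. In Hilbert spaces, we then prove that
$\E f(\norm{M_n})\le\E f(\sqrt2S_n)$ for every even convex $f$, and that
$\E\e^{\lambda\norm{M_n}}\le C_*\E\e^{\lambda|S_n|}$ for $\lambda\ge0$, where
$C_*=1.0924\ldots$. Neither constant can be lowered in any normed space of
dimension at least two.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(M_k)_{k=0}^n$ is a martingale in a real normed space, $M_0=0$, and
the differences $X_k=M_k-M_{k-1}$ obey $\norm{X_k}\le a_k$ almost surely for
some constants $a_k\ge0$. We write
\[
  S_n=a_1\xi_1+\dots+a_n\xi_n,\qquad \sigma^2=a_1^2+\dots+a_n^2,
\]
where the $\xi_i$ are independent uniform random signs. On the real line, the
chord argument of Hoeffding \cite{Hoeffding} gives
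\begin{equation}\label{eq:comparison}
  \E f(\norm{M_n})\le\E f(S_n)
\end{equation}
for all even convex $f$. Let $\F$ be the class of even convex functions
$f\in C^2(\R)$ for which $f''$ is convex as well. Ju\v{s}kevi\v{c}ius and
\v{S}ileikis \cite[Theorem~3]{JS} recently showed that \eqref{eq:comparison}
holds in every Euclidean space if $f\in\F$. Both of their tail bounds, which
sharpen those of Pinelis \cite{PinelisMart} and Hayes \cite{Hayes}, are deduced
from this comparison. We prove three results on how far it can be extended.

The first is a converse: as it stands, \eqref{eq:comparison} admits no further
function and no further norm. No regularity of $f$ is assumed.

\begin{theorem}\label{thm:converse}
Let $E$ be a normed space of dimension at least two, and let $f:\R\to\R$ be even
and nonconstant. Suppose that \eqref{eq:comparison} holds for $n\le3$, for all
bounds $a_k$, and for all $E$-valued martingales as above that take finitely
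many values. Then the norm of $E$ comes from an inner product, and $f\in\F$.
\end{theorem}

For instance, \eqref{eq:comparison} fails in the Euclidean plane for
$f(t)=|t|^p$ whenever $2<p<3$, although it holds for $p=2$ and for $p\ge3$.

A comparison that covers all even convex functions must therefore lose
something. Our main result identifies the optimal dilation of $S_n$.

\begin{theorem}\label{thm:convex}
If $M$ takes values in a Hilbert space, then for every even convex function
$f:\R\to\R$,
\[
  \E f(\norm{M_n})\le\E f\bigl(\sqrt2\,S_n\bigr).
\]
In no normed space of dimension at least two does this statement hold with a
constant smaller than $\sqrt2$.
\end{theorem}

Thus, in a Hilbert space, every Orlicz norm of $\norm{M_n}$ is at most $\sqrt2$
times that of $S_n$. In the plane one can take each $X_k$ of length $a_k$ and
orthogonal to $M_{k-1}$, so that $\norm{M_n}=\sigma$. For this martingale and
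$f(t)=|t|$, Theorem~\ref{thm:convex} becomes Szarek's optimal Khintchine
inequality \cite{Szarek},
\begin{equation}\label{eq:Szarek}
  \sigma\le\sqrt2\,\E|S_n|.
\end{equation}

The last result concerns exponential moments. Hayes \cite{Hayes} noticed that
real martingales do not maximize $\E\e^{\lambda\norm{M_n}}$, and this is the
difficulty singled out in \cite[Section~2]{JS}. We determine the largest factor
by which they can fall short. Put
\[
  C_*=\sqrt2\,(\sqrt2-1)^{1-1/\sqrt2}=1.0924\ldots.
\]
Equivalently, $C_*=\e^{h(\sqrt2-1)}$, where
$h(u)=\frac12[(1+u)\ln(1+u)+(1-u)\ln(1-u)]$ is the rate function in
\cite[Theorem~2]{JS}.

\begin{theorem}\label{thm:exp}
If $M$ takes values in a Hilbert space, then for every $\lambda\ge0$,
\[
  \E\e^{\lambda\norm{M_n}}\le C_*\,\E\e^{\lambda|S_n|}.
\]
In no normed space of dimension at least two does this statement hold with a
constant smaller than $C_*$.
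\end{theorem}

In Section~2 we compare these results with earlier work and give the examples
that show the constants to be optimal. Section~3 collects estimates for
truncated moments of Rademacher sums, and the three theorems are proved in
Section~4.

\section{Obstructions in higher dimensions}

The class $\F$ comes from the work of Eaton \cite{Eaton} and Pinelis
\cite{PinelisHot} on sums of independent variables; see also \cite{FHJSZ}. For
functions outside it, the earlier tools readily give the following. By the
theorem of Kallenberg and Sztencel \cite{KS}, a Euclidean martingale may be
assumed planar. In the plane, $\norm v$ is $\pi/2$ times the average of
$|\langle v,z\rangle|$ over unit vectors $z$. Jensen's inequality and the real
case of \eqref{eq:comparison} then yield Theorem~\ref{thm:convex} with $\pi/2$
in place of $\sqrt2$. Likewise, \eqref{eq:comparison} for the hyperbolic cosine,
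the test function of \cite{PinelisMart}, yields Theorem~\ref{thm:exp} with $2$
in place of $C_*$. We know of no better constants in the literature.

The worst case for both theorems already occurs after two steps. The geometric
fact behind this is that the James constant of a normed space is at least
$\sqrt2$; see Gao and Lau \cite{GL}. We include its short proof.

\begin{lemma}\label{lem:twosteps}
Let $E$ be a normed space of dimension at least two and let $a>0$. There is an
$E$-valued martingale with $a_1=a_2=a$ and $\norm{M_2}\ge\sqrt2a$ surely.
Consequently,
\[
  \frac{\E\norm{M_2}}{\E|S_2|}\ge\sqrt2,\qquad
  \frac{\E\e^{\norm{M_2}}}{\E\e^{|S_2|}}\ge\frac{2\e^{\sqrt2a}}{1+\e^{2a}}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$ and move $v$ along the unit sphere from $u$ to $-u$. The
difference $\norm{u+v}-\norm{u-v}$ passes from $2$ to $-2$, so for some $v$ the
two norms have a common value $c>0$. If $c<\sqrt2$, replace $u,v$ by the unit
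vectors $(u\pm v)/c$, for which the common value is $2/c>\sqrt2$. Now take
$X_1=a\xi_1u$ and $X_2=a\xi_2v$. The two ratios are as claimed because $|S_2|$
is uniform on $\{0,2a\}$.
\end{proof}

The last expression in the lemma equals $\e^{(\sqrt2-1)a}/\cosh a$. It is largest
when $\tanh a=\sqrt2-1$, and its value there is $\e^{h(\sqrt2-1)}$. Hence
\begin{equation}\label{eq:Cstar}
  C_*=\max_{\rho>0}\frac{2\e^{\rho}}{1+\e^{\sqrt2\rho}},
\end{equation}
and Lemma~\ref{lem:twosteps} proves the optimality assertions of
Theorems~\ref{thm:convex} and~\ref{thm:exp}.

\bigskip

One might hope to strengthen Theorem~\ref{thm:convex} to
$\E f(\norm{M_n})\le\sqrt2\,\E f(S_n)$ for even convex $f$ with $f(0)=0$. Three
unit steps in the Euclidean plane rule this out. Let $X_k=\xi_kz_k$, where $z_1$
is a fixed unit vector and $z_2$ is $M_1$ rotated by $\pi/3$. Then
$\norm{M_2}^2=2+\xi_2$. Let $z_3$ be a unit vector orthogonal to $M_2$ if
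$\xi_2=1$, and let $z_3=M_2$ if $\xi_2=-1$. Now $\norm{M_3}$ equals $2$ with
probability $3/4$ and equals $0$ otherwise. Therefore
\[
  \E(\norm{M_3}-1)_+=\frac34=\frac32\,\E(|S_3|-1)_+ .
\]

\section{Inequalities for truncated moments of Rademacher sums}

The comparison \eqref{eq:comparison} controls the second moment and the
truncated third moments of $\norm{M_n}$, whereas Theorem~\ref{thm:convex} is a
statement about truncated first moments. To pass from the former to the latter we
need reverse H\"older inequalities for $S_n$ at every threshold. In this section
$\sigma=1$, the number $s\ge0$ is fixed, and
\[
  \mu_k=\E(|S_n|-s)_+^k,\qquad k=1,2,3,4.
\]

The first lemma is the zero-bias computation of Goldstein and Reinert \cite{GR},
followed by the Hermite--Hadamard inequality. We claim no novelty for this
device; see \cite{Yu} for a recent use of zero biasing in Khintchine's
inequality.

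\begin{lemma}\label{lem:stein}
We have $\mu_3+s\mu_2\le2\mu_1$ and $\mu_4+s\mu_3\le3\mu_2$.
\end{lemma}

\begin{proof}
For $k\in\{2,3\}$, let $\phi(x)=\operatorname{sgn}(x)(|x|-s)_+^k$. Its
derivative $\phi'(x)=k(|x|-s)_+^{k-1}$ is convex. The mean of a convex function
over an interval is at most the mean of its two endpoint values. Writing
$R_i=S_n-a_i\xi_i$, we therefore get
\begin{align*}
  \E S_n\phi(S_n)
  &=\sum_{i=1}^n a_i\,\E\frac{\phi(R_i+a_i)-\phi(R_i-a_i)}2\\
  &\le\sum_{i=1}^n a_i^2\,\E\frac{\phi'(R_i+a_i)+\phi'(R_i-a_i)}2
  =\E\phi'(S_n).
\end{align*}
The left-hand side is $\mu_{k+1}+s\mu_k$ and the right-hand side is
$k\mu_{k-1}$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\beta=\frac12(\sqrt{s^2+12}-s)$, so that $\beta(\beta+s)=3$. Then
\begin{align}
  \mu_1&\ge\tfrac14\bigl(\sqrt{s^2+8}-3s\bigr),\label{eq:small}\\
  s(1-s^2)+\mu_3&\le2(1+s^2)\mu_1,\label{eq:middle}\\
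  \mu_3&\le\tfrac23\beta^2\mu_1.\label{eq:large}
\end{align}
\end{lemma}

\begin{proof}
Since $1=\E S_n^2\le\E\bigl(s+(|S_n|-s)_+\bigr)^2$, we have
\begin{equation}\label{eq:variance}
  1-s^2\le2s\mu_1+\mu_2.
\end{equation}
Multiplying by $s$ and using $s\mu_2\le2\mu_1-\mu_3$ gives \eqref{eq:middle}.

Inequality \eqref{eq:small} is trivial for $s\ge1$. If $s<1$, then $\mu_1>0$ by
\eqref{eq:variance}, and we put $c=\mu_2/\mu_1$. The Cauchy--Schwarz inequality
gives $\mu_3\ge c^2\mu_1$, so $c^2+sc\le2$ by Lemma~\ref{lem:stein}. Thus
$c\le\frac12(\sqrt{s^2+8}-s)$, and \eqref{eq:variance} implies
\[
  \mu_1\ge\frac{1-s^2}{2s+c}\ge\frac{2(1-s^2)}{\sqrt{s^2+8}+3s}
  =\frac{\sqrt{s^2+8}-3s}{4}.
\]

For \eqref{eq:large} we may assume that $\mu_3>0$, and we put $d=\mu_3/\mu_2$.
As before, $\mu_4\ge d^2\mu_2$, so $d^2+sd\le3$ and $d\le\beta$. Hence
\[
  \frac{3}{\beta^2}\,\mu_3=\Bigl(1+\frac s\beta\Bigr)\mu_3
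  \le\mu_3+s\mu_2\le2\mu_1.\qedhere
\]
\end{proof}

At $s=0$, inequality \eqref{eq:small} is \eqref{eq:Szarek}; other short proofs
of that case are in \cite{LO,TT}. Equality in \eqref{eq:small} also holds for
three equal weights at $s=1/\sqrt3$.

\section{Proofs}

The upper bounds use the martingale only through the comparison of
Ju\v{s}kevi\v{c}ius and \v{S}ileikis. For completeness we recall their argument,
in a form that needs no reduction to the plane. For $a\in\R$, write
\[
  f_a(t)=\tfrac12[f(t+a)+f(t-a)].
\]

\begin{lemma}[{\cite[Theorem~3]{JS}}]\label{lem:JS}
If $M$ takes values in a Hilbert space and $f\in\F$, then \eqref{eq:comparison}
holds.
\end{lemma}

\begin{proof}
The ratio $f'(t)/t=\int_0^1f''(ut)\,du$ is nonnegative and nondecreasing for
$t>0$. Hence $R\mapsto f(\sqrt R)$ is nondecreasing and convex on $[0,\infty)$.
Let $\norm v=r$, and let $X$ be centered with $\norm X\le a$. Then
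$\norm{v+X}^2$ is at most $r^2+a^2+2\langle v,X\rangle$. The latter variable
lies in $[(r-a)^2,(r+a)^2]$, and its mean is the midpoint of this interval. It
follows that $\E f(\norm{v+X})\le f_a(r)$. Applied conditionally, this gives
$\E f(\norm{M_n})\le\E f_{a_n}(\norm{M_{n-1}})$. Since $f_{a_n}\in\F$, induction
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix a unit vector $z\in E$. Taking $n=1$ and $X_1=r\xi_1z$ with $0\le r\le a_1$,
we see that $f$ is nondecreasing on $[0,\infty)$. In particular, $f$ is locally
bounded. Taking $n=2$, $X_1=r\xi_1z$, $X_2=0$, $a_1=|r|$ and $a_2=a$, we get
$f(r)\le f_a(r)$ for all $r\in\R$ and $a\ge0$. Being midpoint convex and locally
bounded, $f$ is convex and continuous.

Next let $u,v\in E$ and $b\in\R$, and consider the differences
\[
  X_1=\xi_1u,\qquad X_2=\xi_2v,\qquad X_3=b\,\xi_3\frac{M_2}{\norm{M_2}},
\]
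where the fraction is read as $z$ if $M_2=0$. We have
$\norm{M_3}=\bigl|\norm{M_2}+b\xi_3\bigr|$. With the bounds
$\norm u,\norm v,|b|$, inequality \eqref{eq:comparison} therefore says that
\begin{equation}\label{eq:fourpoint}
  g(\norm{u+v})+g(\norm{u-v})\le g(\norm u+\norm v)+g(\norm u-\norm v)
\end{equation}
for $g=f_b$. Let $\eta$ be even, nonnegative, smooth and compactly supported.
Integrating against $\eta(b)\,db$ shows that \eqref{eq:fourpoint} also holds for
the smooth even function $g=f*\eta$.

The distribution $f''$ is a nonnegative measure. It is nonzero, since an even
affine function is constant. We can thus choose $\eta$ so that $g''(0)>0$.
Replace $u,v$ in \eqref{eq:fourpoint} by $\varepsilon u,\varepsilon v$ and let
$\varepsilon\to0$. The terms of order $\varepsilon^2$ give
\[
  \norm{u+v}^2+\norm{u-v}^2\le2\norm u^2+2\norm v^2.
\]
The same inequality for the pair $u+v,u-v$ is the reverse one. So the
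parallelogram law holds, and by the Jordan--von Neumann theorem \cite{JvN} the
norm comes from an inner product.

Now let $\eta$ be arbitrary again, and take $u,v$ orthogonal and of length
$\varepsilon$. By \eqref{eq:fourpoint},
\[
  0\le g(2\varepsilon)+g(0)-2g(\sqrt2\varepsilon)
  =\tfrac13g^{(4)}(0)\,\varepsilon^4+O(\varepsilon^6).
\]
Hence $\int f\eta^{(4)}=g^{(4)}(0)\ge0$. Because $f$ is even, this integral is
unchanged when a test function is replaced by its even part. It is therefore
nonnegative for all nonnegative test functions, that is, $f^{(4)}\ge0$ as a
distribution. A distribution on $\R$ with nonnegative second derivative is a
convex function. So $f''$ is convex, hence continuous, and $f\in\F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Optimality was shown in Section~2. For the inequality, the case $\sigma=0$ is
trivial, and by rescaling we may assume that $\sigma=1$. Every even convex
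function has the form $f(r)=f(0)+\int_{[0,\infty)}(|r|-t)_+\,\nu(dt)$ with a
nonnegative measure $\nu$. Write $Y=\norm{M_n}$, fix $s\ge0$, and put
$t=\sqrt2s$. In the notation of Section~3, it suffices to prove that
\begin{equation}\label{eq:goal}
  \E(Y-t)_+\le\sqrt2\,\mu_1.
\end{equation}
We may assume that $p=\Pr(Y>t)>0$. Let $x=\E[Y\,|\,Y>t]$. Then $x>t\ge s$, and
the left-hand side of \eqref{eq:goal} is $p(x-t)$. The functions $r^2$ and
$(|r|-s)_+^3$ belong to $\F$, so Jensen's inequality and Lemma~\ref{lem:JS} give
\begin{equation}\label{eq:two}
  px^2\le1,\qquad p(x-s)^3\le\mu_3.
\end{equation}
We distinguish four ranges of $s$.

\smallskip
\emph{Case 1: $s^2\le1/8$.} Here $t\le1/2$, so $y-ty^2$ increases on $[0,1]$. By
\eqref{eq:two} and \eqref{eq:small},
\[
  p(x-t)\le\sqrt p-tp\le1-t\le1-\tfrac34t\le\sqrt2\,\mu_1.
\]

\smallskip
\emph{Case 2: $1/8\le s^2\le9/16$.} Now we use
$p(x-t)\le\sqrt p-tp\le1/(4t)=\sqrt2/(8s)$. By \eqref{eq:small}, it is enough to
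check that $\sqrt{s^2+8}\ge3s+1/(2s)$. This is equivalent to
$32s^4-20s^2+1\le0$. The left-hand side is convex in $s^2$, and its values at the
ends of the range are $-1$ and $-1/8$.

\smallskip
\emph{Case 3: $9/16\le s^2\le3/4$.} By \eqref{eq:two} and \eqref{eq:middle},
\[
  p\bigl[s(1-s^2)x^2+(x-s)^3\bigr]\le2(1+s^2)\mu_1.
\]
Thus \eqref{eq:goal} will follow from
\begin{equation}\label{eq:cubic}
  s(1-s^2)x^2+(x-s)^3-\sqrt2(1+s^2)(x-\sqrt2s)\ge0.
\end{equation}
The tangent at $y=3/4$ gives $y^3\ge\frac{27}{16}y-\frac{27}{32}$ for $y\ge0$.
Apply this with $y=x-s$ and put $w=s^2$. The left-hand side of \eqref{eq:cubic}
is then at least $s(1-w)x^2-B(w)x+sG(w)$, where
\[
  B(w)=\sqrt2(1+w)-\frac{27}{16},\qquad
  G(w)=2w+\frac5{16}-\frac{27}{32\sqrt w}.
\]
The function $G$ is concave and increasing, and $G(9/16)=5/16>0$. By the
inequality between the arithmetic and geometric means, it suffices to show that
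\[
  A(w):=2\sqrt{w(1-w)\,G(w)}\ge B(w),\qquad 9/16\le w\le3/4.
\]
The geometric mean of two positive concave functions is concave. So $A$ is
concave, while $B$ is affine, and only the endpoints need to be checked:
\begin{align*}
  A(9/16)&=\frac{\sqrt{315}}{32}>0.55>\frac{25\sqrt2-27}{16}=B(9/16),\\
  A(3/4)&=\frac{\sqrt{87-27\sqrt3}}{8}>0.79>\frac{28\sqrt2-27}{16}=B(3/4).
\end{align*}

\smallskip
\emph{Case 4: $s^2\ge3/4$.} For $y\ge0$ and $\delta>0$ we have
$y-\delta\le4y^3/(27\delta^2)$. Take $y=x-s$ and $\delta=t-s$. Then
\eqref{eq:two} and \eqref{eq:large} give
\begin{equation}\label{eq:far}
  \E(Y-t)_+\le\frac{4\mu_3}{27(t-s)^2}\le\frac{8\beta^2}{81(t-s)^2}\,\mu_1.
\end{equation}
In the present range,
$\beta/s=\frac12(\sqrt{1+12/s^2}-1)\le\frac12(\sqrt{17}-1)$, and so
$\beta^2/s^2<2.44$. Also $s^2/(t-s)^2=3+2\sqrt2<5.83$. The coefficient of
$\mu_1$ in \eqref{eq:far} is therefore less than
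$\frac8{81}\cdot2.44\cdot5.83<1.41<\sqrt2$. This establishes \eqref{eq:goal} in
all cases.
\end{proof}

The derivation of \eqref{eq:far} is valid for any $t>s>0$, and $\beta\le3/s$.
Taking $t=s+1/s$ and undoing the normalization, we obtain in every Hilbert space
\[
  \E\bigl(\norm{M_n}-s-\sigma^2/s\bigr)_+\le\E(|S_n|-s)_+,\qquad s>0.
\]
So at high thresholds a small shift can replace the dilation.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Again only the inequality remains to be proved. It is trivial if
$\lambda\sigma=0$, so after rescaling we may assume that $\lambda=1$ and
$\sigma>0$. Put
\[
  \rho=\min\{\sigma,1/\sqrt2\},\qquad \ell=\sqrt2\rho\le1,\qquad
  L=\e^\rho/\rho\ge\e.
\]
Let $g$ be the even function determined by $g''(r)=\max\{L,\e^{|r|}\}$ and
$g(\rho)=\e^\rho$. Then $g\in\F$, and
\begin{equation}\label{eq:quadratic}
  g(r)=g(0)+Lr^2/2,\qquad 0\le r\le1.
\end{equation}
In particular, $g'(\rho)=\e^\rho$. The function $g(r)-\e^r$ is convex on
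$[0,\infty)$ and vanishes at $\rho$ together with its derivative, so it is
nonnegative. Writing $T=|S_n|$, we deduce from Lemma~\ref{lem:JS} that
$\E\e^{\norm{M_n}}\le\E g(T)$. It is thus enough to show that
\[
  \E D(T)\ge0,\qquad\text{where } D(r)=C_*\e^r-g(r),\quad r\ge0.
\]

We first reduce to a two-point distribution. The function
\[
  D''(r)=\min\{C_*\e^r-L,\ (C_*-1)\e^r\}
\]
is increasing, so $D'$ is convex. Hence $W(r)=\int_0^1D'(ur)\,du$ is convex, and
$D(r)=D(0)+rW(r)$. Put $b=\sigma^2/\E T$. By \eqref{eq:Szarek}, we have
$b\le\sqrt2\sigma$. Under the probability measure with density $T/\E T$, the
variable $T$ has mean $b$. Jensen's inequality for this measure gives
\begin{equation}\label{eq:twopoint}
  \E D(T)\ge D(0)+W(b)\,\E T=D(0)+\sigma^2q(b),
\end{equation}
where $q(r)=(D(r)-D(0))/r^2$. On the other hand, \eqref{eq:quadratic} gives
$g(0)+g(\ell)=2g(\rho)=2\e^\rho$. So by \eqref{eq:Cstar},
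\[
  D(0)+\rho^2q(\ell)=\frac{D(0)+D(\ell)}2
  =C_*\frac{1+\e^{\sqrt2\rho}}2-\e^\rho\ge0.
\]
In view of \eqref{eq:twopoint}, it remains to prove that
\begin{equation}\label{eq:last}
  \sigma^2q(b)\ge\rho^2q(\ell).
\end{equation}

On $(0,1]$ we have $q(r)=C_*(\e^r-1)/r^2-L/2$. This function is decreasing.
Indeed, its derivative has the sign of $(r-2)\e^r+2$, which vanishes at $0$ and
decreases on $[0,1]$. If $\sigma\le1/\sqrt2$, then $\rho=\sigma$ and
$b\le\ell\le1$, and \eqref{eq:last} follows.

Suppose that $\sigma>1/\sqrt2$. Then $\rho^2=1/2$ and $\ell=1$, and
\[
  \frac{C_*\e}{L}=\bigl(\e(\sqrt2-1)\bigr)^{1-1/\sqrt2}>1.
\]
Therefore $D'(r)=C_*\e^r-Lr\ge(C_*\e-L)r\ge0$ on $[0,1]$, and $D''\ge0$ on
$[1,\infty)$. So $D$ is nondecreasing on $[0,\infty)$, and $q\ge0$. If $b\le1$,
then $\sigma^2q(b)\ge\frac12q(1)$ by the monotonicity of $q$. If $b>1$, then
\[
  \sigma^2q(b)=\frac{\sigma^2}{b^2}\bigl(D(b)-D(0)\bigr)
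  \ge\frac12\bigl(D(1)-D(0)\bigr)=\frac12q(1).
\]
In either case \eqref{eq:last} holds, and the theorem is proved.
\end{proof}

\end{document}
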